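\documentclass[12pt,reqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage[UKenglish]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[title]{appendix}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Dimension-free minimax bounds for the minimum risk of logistic regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
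\maketitle

\begin{abstract}
We study the estimation of the minimum population risk of misspecified logistic regression on a ball of fixed radius, when the second moment matrix of the input has norm at most $1$ and trace at most $r$. Uniform concentration gives the rate $\sqrt{r/n}$. We show that whether this rate can be improved depends on the assumption on the inputs. Under the concentration property, or merely an $L^{16}$--$L^2$ moment equivalence, the minimax rate is $n^{-1/2}+r/\{n\log^2(e+r/\sqrt n)\}$ for $1\le r\le n/\log^2n$. Under the classical assumption of a bounded input norm, and for $1\le r\le n$, no estimator improves $\sqrt{r/n}$ by more than a factor of order $\log^4n$.

\medskip\noindent\textbf{MSC2020 Subject Classification:} Primary 62J12; secondary 62C20
\end{abstract}

\section{Introduction}

Let $(X_i,Y_i)$, $i=1,\ldots,n$, be independent copies of an $\R^p\times\{0,1\}$-valued pair $(X,Y)$. Put $W=(2Y-1)X$, define $W_i$ likewise, and let $\ell(t)=\log(1+e^{-t})$. The empirical and population risks of logistic regression are
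\[
\Risk_n(\theta)=\frac1n\sum_{i=1}^n\ell(\ip{W_i}{\theta}),\qquad \Risk(\theta)=\E\,\ell(\ip W\theta).
\]
We make no assumption on the law of $Y$ given $X$. Our target is the minimum population risk on the ball $B[R]=\{\theta;\|\theta\|\le R\}$,
\[
V(R):=\min_{\theta\in B[R]}\Risk(\theta).
\]

Let $\Sigma=\E[XX^\top]$, and suppose that $\|\Sigma\|\le1$ and $\tr(\Sigma)\le r$. When $\|\Sigma\|=1$, this says that the effective rank of $\Sigma$ is at most $r$. For fixed $R$, and inputs with the concentration property, \citet{N24} bounds $\sup_{B[R]}|\Risk_n-\Risk|$ by a multiple of $\sqrt{(r+\log\delta^{-1})/n}$ with probability $1-\delta$. That paper compares its bound with the classical one, which assumes instead that $\|X\|^2\le K^2\tr(\Sigma)$ almost surely. It also notes the consequence that the minimum empirical risk converges to $V(R)$. Under either assumption, the resulting rate is $\sqrt{r/n}$.

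We determine how far this rate can be improved when any estimator of $V(R)$ is allowed. The two assumptions give different answers. Under the concentration property, and for $1\le r\le n/\log^2n$, the minimax error is of order
\begin{equation}\label{eq:rate}
\varepsilon_n(r):=\frac1{\sqrt n}+\frac{r}{n\log^2(e+r/\sqrt n)}.
\end{equation}
Thus the cost of dimension is squared, and a further logarithmic factor is gained. Under the boundedness assumption, and for $1\le r\le n$, the minimax error lies between constant multiples of
\[
\frac1{\log^4n}\sqrt{\frac rn}\qquad\text{and}\qquad\sqrt{\frac rn}.
\]

\subsection{Motivations}
The first motivation is uncertainty quantification. A validation sample gives the risk of a fitted vector with error $n^{-1/2}$. To decide whether more data could lower that risk, one also needs $V(R)$, and this is where the dimension enters.

The second is to understand what the concentration property contributes. For uniform concentration, \citet{N24} uses it to remove a logarithm from the classical condition for the uniform law of large numbers. For the minimum risk, our results separate it from boundedness by a power of $n$.

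\subsection{Literature review}
\subsubsection{High-dimensional logistic regression}
\citet{N25} proves concentration of the uniform generalization error around its mean under isoperimetric conditions, and bounds that mean at the rate $\sqrt{r/n}$. \citet{CLM} estimate linear and quadratic forms of the parameter in correctly specified generalized linear models by the method of moments. They use Gaussian inputs, or independent coordinates with conditions on the parameter. The loss of curvature at large margins, which we exploit for bounded inputs, also drives the lower bounds of \citet{HKL} for learning.

\subsubsection{Estimation of optimal risks and other functionals}
\citet{D14} and \citet{VG} estimate the explained variance in linear regression. The work closest to ours is that of \citet{KV}, who treat an unknown covariance. For linear regression, they use polynomials of degree $k$ with approximation error $k^{-2}$ and variance constants $k^{O(k)}$, and they prove matching lower bounds for each fixed accuracy. Their bounds depend on $p$, and their results for classification require Gaussian inputs and a correct logistic model. They leave other losses and less restrictive classification models as open directions. We take from them the use of polynomials in the covariance and the idea of hiding the signal in its spectrum.

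Dimension-free bias reduction for smooth functionals is developed by \citet{K22}, \citet{KL} and \citet{CK}. That theory gives rates of the form $n^{-1/2}+(r/n)^{s/2}$ for smoothness $s$. It does not give \eqref{eq:rate}, because $V(R)$ is not uniformly smooth: for small $\Sigma$ it behaves like $\log2-R\|\E W\|/2$. Our lower bounds use moment matching, as in \citet{LNS}, \citet{CL} and \citet{WY}. Our variance bound combines the decomposition of \citet{H48} with the complex Gaussian isometry of \citet{B61}.

\subsection{Notation}
We write $\sigma(t)=1/(1+e^{-t})$, $\|u\|_\Sigma=\|\Sigma^{1/2}u\|$ and $(m)_s=m(m-1)\cdots(m-s+1)$. For $\nu>0$ and $u\in\mathbb C^p$, let $|u|_\nu=\|(\Sigma+\nu I)^{1/2}u\|$, with dual norm $|u|_{\nu,*}=\|(\Sigma+\nu I)^{-1/2}u\|$. The Hilbert--Schmidt norm is $\|\cdot\|_{\mathrm{HS}}$. Positive constants $c,C$ may change between lines. They, and the meaning of ``$n$ large'', depend only on $R$ and on the constant $L$ below.

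\subsection{Paper outline}
Section \ref{sec:main} states the results and Section \ref{sec:disc} discusses them. Section \ref{sec:proof} proves the theorems from preliminary results, whose proofs are in the Appendix.

\section{Main results}\label{sec:main}
\subsection{Assumptions}
Fix $R>0$, $L\ge3$ and $n\ge3$. All classes below consist of laws of $(X,Y)$, in any finite dimension, with $\|\Sigma\|\le1$ and $\tr(\Sigma)\le r$.

\begin{assumption}\label{a:mom}
$(\E\ip Xu^{16})^{1/16}\le L\|u\|_\Sigma$ for all $u\in\R^p$.
\end{assumption}
\begin{assumption}\label{a:bdd}
$\|X\|^2\le4\tr(\Sigma)$ almost surely.
\end{assumption}

Let $\cP_L(r)$ and $\cP_{\mathrm B}(r)$ be the classes given by Assumptions \ref{a:mom} and \ref{a:bdd}. Let $\cP_{\mathrm G}(r)\subset\cP_L(r)$ be the class with centred Gaussian $X$. The concentration property with constant $K$ makes the one-dimensional marginals subgaussian. Hence, for $K\ge\sqrt2$, the class of \citet[Assumption 1]{N24} lies between $\cP_{\mathrm G}(r)$ and $\cP_L(r)$, with $L$ depending only on $K$. The minimax error is
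\[
\mathcal M_n(\cP):=\inf_{\hat V}\sup_{P\in\cP}\E_P|\hat V-V(R)|.
\]

\subsection{Main theorems}
The upper bound holds simultaneously over all radii up to $R$.

\begin{theorem}\label{thm:upper}
For $1\le r\le n$ there is an estimator $\hat V(\cdot)$, depending on $n,r,L,R$, such that
\[
\sup_{P\in\cP_L(r)}\E_P\sup_{0\le\rho\le R}|\hat V(\rho)-V(\rho)|\le C\left\{\varepsilon_n(r)+\frac{r^2}{n^2}\right\}.
\]
\end{theorem}

\begin{theorem}\label{thm:gauss}
For $1\le r\le n$, we have $\mathcal M_n(\cP_{\mathrm G}(r))\ge c\,\varepsilon_n(r)$.
\end{theorem}

For bounded inputs, almost no improvement is possible.

\begin{theorem}\label{thm:bdd}
For $1\le r\le n$,
\[
\frac{c}{\log^4n}\sqrt{\frac rn}\le\mathcal M_n(\cP_{\mathrm B}(r))\le4R\sqrt{\frac rn}.
\]
\end{theorem}

\subsection{Minimax rate and the parametric threshold}
If $r\le n/\log^2n$, then $r^2/n^2\le C\varepsilon_n(r)$. Since the classes increase with $r$, the theorems give the following.

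\begin{corollary}
Let $\cP_{\mathrm G}(r)\subset\cP(r)\subset\cP_L(r)$. Then $\mathcal M_n(\cP(r))\asymp\varepsilon_n(r)$ for $1\le r\le n/\log^2n$. For any sequence $r_n\ge1$, we have $\mathcal M_n(\cP(r_n))=O(n^{-1/2})$ if and only if $r_n=O(\sqrt n)$. In contrast, $\mathcal M_n(\cP_{\mathrm B}(r_n))=O(n^{-1/2})$ forces $r_n=O(\log^8n)$.
\end{corollary}

\subsection{Idea of the proofs}
For Theorem \ref{thm:upper}, we write $V$ as an integral of the squared norm of the population ridge solution. Around a pilot estimate, that solution is close to a polynomial in the derivatives of $\Risk$. We estimate its squared norm by a $U$-statistic. The degree grows like a power of $n$, so we do not expand the variance. We bound it by evaluating the polynomial at a complex Gaussian perturbation of the derivatives.

For Theorem \ref{thm:gauss}, the signal lies in a few eigendirections, hidden by a random rotation among many others. We compare the laws of the Gram matrix through their characteristic functions. For Theorem \ref{thm:bdd}, we use badly misclassified points, which add noise to the gradient and almost no curvature.

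\section{Discussions}\label{sec:disc}
The minimum empirical risk cannot attain \eqref{eq:rate}. Let $X\sim\mathcal N(0,(r/p)I_p)$ be independent of $Y$, so that $V(R)=\log2$, and let $p\to\infty$ with $r\le n$ fixed. The $W_i$ become orthogonal with squared norm $r$. The vector $R\sum_iW_i/\|\sum_iW_i\|$ then has empirical risk tending to $\ell(R\sqrt{r/n})\le\log2-c\sqrt{r/n}$. No refinement of uniform concentration can therefore improve the rate $\sqrt{r/n}$.

Theorem \ref{thm:upper} also gives an estimate of the excess risk. If $\hat\theta\in B[R]$ is fitted on independent data, then $\Risk_n(\hat\theta)-\hat V(R)$ estimates $\Risk(\hat\theta)-V(R)$ with error at most $R/\sqrt n$ plus the bound of the theorem.

Several points remain open. Theorems \ref{thm:upper} and \ref{thm:gauss} are shown to match only for $r\le n/\log^2n$, and Theorem \ref{thm:bdd} has a logarithmic gap. We have not optimized the moment order $16$ or the dependence on $R$. The estimator uses the bound $r$, and we do not claim that it can be computed efficiently.

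\section{Proofs of the main theorems}\label{sec:proof}
\subsection{Preliminary results}
\subsubsection{The ridge path}
For $\mu>0$, let $\theta_\mu$ minimize $\Risk(\theta)+\mu\|\theta\|^2/2$ on $\R^p$, and put $N(\mu)=\|\theta_\mu\|^2$.

\begin{proposition}\label{p:path}
If $\|\Sigma\|\le1$, then $N$ is nonincreasing, $N(\mu)\le\mu^{-2}$, $N(\mu)\le4N(2\mu)$, and
\[
V(\rho)=\log2-\frac12\int_0^\infty\min\{\rho^2,N(\mu)\}\diff\mu\qquad(\rho\ge0).
\]
\end{proposition}

Under Assumption \ref{a:mom}, we also have
\begin{equation}\label{eq:curv}
c\Sigma\preceq\nabla^2\Risk(\theta)\preceq\Sigma/4\qquad(\theta\in B[2R]).
\end{equation}
Indeed, $0<\ell''\le1/4$, and the Cauchy--Schwarz and Chebyshev inequalities show that the event $\{|\ip X\theta|>4L^2R\}$ contributes at most half of $\E\ip Xu^2$.

\subsubsection{Variance of $U$-statistics}
Let $\xi_1,\ldots,\xi_m$ be i.i.d.\ in a Euclidean space, with mean $a$ and covariance $\mathbf C$. Write a real polynomial as $P(x)=\sum_sP^{(s)}[x,\ldots,x]$ with multilinear forms $P^{(s)}$. Its $U$-statistic $U_P$ replaces each term by the average of $P^{(s)}[\xi_{i_1},\ldots,\xi_{i_s}]$ over all tuples of distinct indices. Thus $\E U_P=P(a)$.

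\begin{proposition}\label{p:U}
Let $\deg P\le m/2$, and let $z=(\Gamma+\ii\Gamma')/\sqrt m$ with $\Gamma,\Gamma'$ independent $\mathcal N(0,\mathbf C)$. Then
\[
\Var(U_P)\le\E|P(a+z)-P(a)|^2\le\frac2m\E\sup_{\|w\|\le1}|DP(a+z)[\mathbf C^{1/2}w]|^2,
\]
where $w$ ranges over complex vectors.
\end{proposition}

\subsubsection{Polynomial approximation of the ridge solution}
Let $1\le r\le n$, let $1\le k\le\log n$ be an integer, and let $C_0\ge1$. Set
\[
\nu_0=C_0\Big(\frac rn+\frac1{\sqrt n}\Big),\quad\mu_0=\frac{\nu_0}{k^2},\quad\nu=\max\{\mu,\nu_0\},\quad b_\mu=\min\Big\{2R,\frac1\mu\Big\}.
\]
Fix $\mu\in[\mu_0,\sqrt n]$ and $\tilde\theta\in B[b_\mu]$. Consider the tuple of symmetric tensors
\[
\xi=\big(\ell^{(j)}(\ip W{\tilde\theta})W^{\otimes j}\big)_{j=1}^8,\qquad a=\E\xi=\big(\nabla^j\Risk(\tilde\theta)\big)_{j=1}^8.
\]
Let $q$ be the polynomial of Lemma \ref{l:cheb}(i), $g(x)=(1-q(x))/x$, $J=\lceil n^{2/3}\rceil$ and $\eta=1/(5+5\nu)$. For a real or complex tuple $y=(y_1,\ldots,y_8)$, define
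\[
G_y=\eta\sum_{i<J}\{I-\eta(y_2+\nu I)\}^i,\quad M_y=G_y(y_2+\mu I),\quad S_y=g(M_y)G_y,
\]
\[
Q_y(h)=\sum_{j=3}^8\frac{y_j[h,\ldots,h,\cdot\,]}{(j-1)!},\qquad h_0=0,\quad h_{i+1}=-S_y\{y_1+\mu\tilde\theta+Q_y(h_i)\}.
\]
Finally, put $\Phi(y)=\tilde\theta+h_7(y)$ and $P(y)=\Phi(y)^\top\Phi(y)$. These polynomials do not depend on the unknown law. Their degrees are at most $CkJ$, which is at most $n^{3/4}$ for $n$ large.

\begin{proposition}\label{p:local}
There are $C_0\ge1$ and $C_1\ge2$, depending only on $L$ and $R$, such that the following hold for $n$ large and every law in $\cP_L(r)$.
\begin{enumerate}
\item[(i)] If $\|\theta_\mu\|\le2R$, then
\[
\|\Phi(a)-\theta_\mu\|\le C\big\{(\mu_0/\mu)^2+\mu^{-1/2}(n^{-2}+\|\tilde\theta-\theta_\mu\|_\Sigma^8)\big\}.
\]
\item[(ii)] If $U_P$ is built from $m\ge n/2$ copies of $\xi$, then
\[
\Var(U_P)^{1/2}\le C_1^k(n\nu)^{-1/2}\big\{\|\Phi(a)\|+\nu^{-1}\sqrt{r/n}\big\}.
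\]
\end{enumerate}
\end{proposition}

\subsubsection{Comparison of Gram matrices}
For $2\le k<n$, take the nodes $x_j\in[k^{-2},1]$ and weights $\alpha_j$ of Lemma \ref{l:cheb}(ii). For $0<\tau\le1/55$ and $t\in[0,1]$, put
\begin{equation}\label{eq:w}
w_j=\tau(2|\alpha_j|+t\alpha_j),\qquad\beta_t^2=\sum_jw_j=\beta_0^2+t\tau\le11\tau,\qquad\kappa^2=1-\beta_t^2.
\end{equation}
With independent standard Gaussian vectors $z_*,z_0,\ldots,z_k,y_1,\ldots,y_m$ in $\R^n$, let $\mathbb Q_t$ be the law of
\[
(A,u)=\Big(\sum_{j=0}^kx_jz_jz_j^\top+\sum_{i=1}^my_iy_i^\top,\ \ \sum_{j=0}^k\sqrt{w_j}\,z_j+\kappa z_*\Big).
\]

\begin{proposition}\label{p:gram}
There is an absolute integer $C_2\ge2$ such that, for $m=C_2n$, the total variation distance between $\mathbb Q_0$ and $\mathbb Q_1$ is at most $C\sqrt n(\tau2^{-k}+2^{-n})$.
\end{proposition}

We use Le Cam's method in the following form. Suppose that $V(R)\ge v+\Delta$ almost surely under one prior on $\cP$, and that $V(R)\le v$ with probability at least $3/4$ under another. If the two mixture laws of the sample are within total variation distance $1/2$, then
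\begin{equation}\label{eq:lecam}
\mathcal M_n(\cP)\ge\Delta/16.
\end{equation}
Indeed, thresholding $\hat V$ at $v+\Delta/2$ shows that the two probabilities of $|\hat V-V(R)|\ge\Delta/2$ sum to at least $1/4$.

\subsection{Proof of Theorem \ref{thm:upper}}
Since $0\le V\le\log2$, we may assume that $n$ is large. Take $k=1+\lfloor c_0\log(1+r/\sqrt n)\rfloor$ with $c_0=1/(4\log C_1)$. Then $k\le\log n$ and $k^2C_1^k\le C(1+r/\sqrt n)^{1/2}$, so
\begin{equation}\label{eq:k}
C_1^k\le Cn^{1/4},\qquad C_1^kn^{-1/2}\le C\mu_0\le C\varepsilon_n(r).
\end{equation}

(Step 1) We define the estimator. Let $\Risk'$ be the empirical risk of the first $n'=\lfloor n/2\rfloor$ observations. For $\mu\in[\mu_0,\sqrt n]$, let $\tilde\theta_\mu$ minimize $\Risk'(\theta)+\mu\|\theta\|^2/2$ on $B[b_\mu]$. Compute $U_P$ from the remaining observations with $\tilde\theta=\tilde\theta_\mu$, and let $\hat N(\mu)$ be its projection onto $[0,b_\mu^2]$. For other $\mu$, put $\hat N(\mu)=0$. Define
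\[
\tilde N(\mu)=\min\Big\{R^2,\sup_{j\ge0}\hat N(2^j\mu)\Big\},\qquad\hat V(\rho)=\log2-\frac12\int_0^\infty\min\{\rho^2,\tilde N(\mu)\}\diff\mu.
\]

(Step 2) Let $e(\mu)=|\hat N(\mu)-N(\mu)|\,\mathbf 1\{N(\mu)\le4R^2\}$. We claim that
\[
|\tilde N(\mu)-\min\{R^2,N(\mu)\}|\le\sum_{j\ge0}e(2^j\mu).
\]
If $N(\mu)\le R^2$, this follows from the monotonicity of $N$. Otherwise, take the largest $j$ with $N(2^j\mu)>R^2$. Then $N(2^j\mu)\le4R^2$ by Proposition \ref{p:path}, so $\tilde N(\mu)\ge R^2-e(2^j\mu)$. Integrating the claim gives
\begin{equation}\label{eq:int}
\sup_{\rho\le R}|\hat V(\rho)-V(\rho)|\le\int_0^\infty e(\mu)\diff\mu\le4R^2\mu_0+n^{-1/2}+\int_{\mu_0}^{\sqrt n}e(\mu)\diff\mu.
\end{equation}

(Step 3) Fix $\mu\in[\mu_0,\sqrt n]$ with $N(\mu)\le4R^2$. Then $\theta_\mu\in B[b_\mu]$, and \eqref{eq:curv} gives $\|\tilde\theta_\mu-\theta_\mu\|_\Sigma^2\le C\sup_{B[2R]}|\Risk'-\Risk|$. Apply symmetrization and the contraction principle \citep[Theorem 4.12]{LT} to the $1$-Lipschitz function $\ell-\log2$. With Rademacher signs $\epsilon_i$, we obtain
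\[
\E\|\tilde\theta_\mu-\theta_\mu\|_\Sigma^8\le C\,\E\Big\|\frac1{n'}\sum_{i\le n'}\epsilon_iW_i\Big\|^4\le\frac{C\,\E\|X\|^4}{n^2}\le\frac{Cr^2}{n^2}.
\]

(Step 4) Condition on the first $n'$ observations, and put $D_\mu=\|\Phi(a)-\theta_\mu\|$. Because of the projection, $e(\mu)\le|U_P-\|\Phi(a)\|^2|+2b_\mu D_\mu$. By \eqref{eq:k} and $\nu\ge\max\{\mu,n^{-1/2}\}$, we have $C_1^k(n\nu)^{-1/2}\le Cb_\mu$ for $\mu\le\sqrt n$. Proposition \ref{p:local} and Step 3 now give
\begin{align*}
\E e(\mu)&\le Cb_\mu\E D_\mu+C_1^k(n\nu)^{-1/2}\big(b_\mu+\nu^{-1}\sqrt{r/n}\big)\\
&\le C\frac{\mu_0^2}{\mu^2}+C\frac{b_\mu}{\sqrt\mu}\frac{r^2}{n^2}+\frac{C_1^k}{\sqrt n}\Big(\frac{b_\mu}{\sqrt\mu}+\frac{\sqrt{r/n}}{\nu^{3/2}}\Big).
\end{align*}
We have $\int_0^\infty b_\mu\mu^{-1/2}\diff\mu\le C$ and $\int_0^\infty\nu^{-3/2}\diff\mu=3\nu_0^{-1/2}\le3\sqrt{n/r}$. Hence the expectation of \eqref{eq:int} is at most $C(\mu_0+r^2/n^2+C_1^kn^{-1/2})$, and \eqref{eq:k} finishes the proof.\qed

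\subsection{Proof of Theorem \ref{thm:gauss}}
(Step 1) Let $X=\Sigma^{1/2}Z$ and $Y=\mathbf 1\{\ip bZ+\sqrt{1-\beta^2}\,\zeta\ge0\}$. Here $(Z,\zeta)$ is standard Gaussian, $\Sigma$ is invertible, and $\beta=\|b\|$ satisfies $\beta^2\le1/5$. Since $\ell(t)=\log(2\cosh(t/2))-t/2$,
\[
\Risk(\theta)=\psi(\|\theta\|_\Sigma)-\frac{\ip b{\Sigma^{1/2}\theta}}{\sqrt{2\pi}},\qquad\psi(s):=\E\log(2\cosh(s\zeta/2)).
\]
The function $\psi$ is strictly convex, and $s/4-s^3/16\le\psi'(s)\le s/4$ for $s\ge0$. The solution of $\psi'(s)=\beta/\sqrt{2\pi}$ therefore satisfies $\beta\le s(\beta)\le2\beta$. The global minimum of $\Risk$ is a function $v(\beta)$, attained at a point of norm at most $2\|\Sigma^{-1/2}b\|$. Since $v'(\beta)=-s(\beta)/\sqrt{2\pi}$,
\begin{equation}\label{eq:gap}
v(\beta)-v(\beta')\ge(\beta'^2-\beta^2)/6\qquad(\beta\le\beta'\le1/\sqrt5).
\end{equation}

(Step 2) Take $p=1$, $\Sigma=1$, $\beta=\min\{1,R\}/5$ and $\beta'=\beta(1+c/\sqrt n)$. Both minimizers lie in $B[R]$. The pairs formed by $X$ and the latent variable are bivariate normal, with Kullback--Leibler divergence at most $C(\beta'-\beta)^2$. For small $c$, Pinsker's inequality, \eqref{eq:gap} and \eqref{eq:lecam} give the lower bound $c/\sqrt n$. This proves the theorem for bounded $n$, so let $n$ be large.

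(Step 3) Let $k=\lceil C_3\log(e+r/\sqrt n)\rceil$ with $C_3\ge2$ an absolute constant, and set
\[
m=C_2n,\qquad\lambda=\frac r{2m},\qquad\tau=\frac{\min\{1,R^2\}\lambda}{55k^2}.
\]
For $t\in\{0,1\}$ and a Haar-distributed orthogonal matrix $O$, use the weights \eqref{eq:w} to define
\[
\Sigma=\lambda\,O\,\mathrm{diag}(x_0,\ldots,x_k,I_m)\,O^\top,\qquad b=O(\sqrt{w_0},\ldots,\sqrt{w_k},0,\ldots,0)^\top.
\]
These laws belong to $\cP_{\mathrm G}(r)$. Also $4\|\Sigma^{-1/2}b\|^2\le44\tau k^2/\lambda\le R^2$, so $V(R)=v(\beta_t)$. By \eqref{eq:gap}, the two values differ by at least $\tau/6$.

The Gram matrix of $X_1,\ldots,X_n$, divided by $\lambda$, and the vector of latent variables have joint law $\mathbb Q_t$. Given this pair, the labels are determined, and the design matrix is uniform among matrices with that Gram matrix. This conditional law does not depend on $t$. By Proposition \ref{p:gram}, the two mixtures are within total variation distance $C(2^{-k}r/\sqrt n+2^{-n}\sqrt n)$, which is at most $1/2$ for $C_3$ and $n$ large. Now \eqref{eq:lecam} gives the lower bound $\tau/96\ge cr/(nk^2)$. Together with Step 2, this proves the theorem.\qed

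\subsection{Proof of Theorem \ref{thm:bdd}}
The minimum empirical risk attains the upper bound, by symmetrization and contraction. For the lower bound, put $s_0=\min\{1,R\}/2$ and $k=\lceil\log_2n\rceil+2$.

Take first $X=1$ and $Y\sim\mathrm{Ber}(\sigma(s))$ with $s\in[s_0,2s_0]$. Then $V(R)$ is the entropy of $Y$, whose derivative in $s$ is bounded away from zero. Two values of $s$ at distance $c/\sqrt n$ give the lower bound $c/\sqrt n$. We may therefore assume that $r\ge Ck^4$ with $C$ large.

(Step 1) Set
\[
\eta=\sqrt{\frac rn},\quad T=24k^2,\quad\Lambda=\frac{T+\log\eta^{-1}}{s_0},\quad d=\Big\lfloor\frac{rs_0^2}{2T^2}\Big\rfloor,\quad\gamma=\min\Big\{\frac d{6r},\frac1{8\Lambda^2}\Big\}.
\]
Then $\gamma\ge ck^{-4}$, $d\ge144$ and $\Lambda^2\le r/2$. Take orthonormal vectors $e_0,\ldots,e_d,e'_1,\ldots,e'_{\lceil r\rceil}$ and numbers $u_1,\ldots,u_d\in[0,\eta]$. Let $Y=1$, and draw $X$ as follows, with the indices $j\ge1$ and $i$ uniform.
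\begin{enumerate}
\item[(a)] With probability $\gamma$, $X=-\Lambda e_0\pm\sqrt{r/2}\,e_j$, where the sign has mean $u_j$.
\item[(b)] With probability $\gamma\eta$, $X=\pm\sqrt{r/2}\,e_j$ with a fair sign.
\item[(c)] With probabilities $p_+=\sigma(s_0)/2+\gamma\Lambda$ and $p_-=1/2-p_+$, $X=e_0$ and $X=-e_0$.
\item[(d)] With the remaining probability $p_0\in[1/4,1/2]$, $X=\pm\sqrt r\,e'_i$ with a fair sign.
\end{enumerate}
Types (a) and (b) contribute at most $2\gamma\Lambda^2+3\gamma r/(2d)\le1/2$ to $\|\Sigma\|$. Types (c) and (d) together contribute at most $1/2$. Also $\|X\|^2\le r\le4\tr(\Sigma)$. The law therefore belongs to $\cP_{\mathrm B}(r)$.

(Step 2) Write $s=\ip\theta{e_0}$ and $t_j=\sqrt{r/2}\ip\theta{e_j}$. The coordinates along the $e'_i$ are optimally zero. Using $\ell(x)=-x+\ell(-x)$ for type (a), we then have
\[
\Risk(\theta)=f(s)+\frac\gamma d\sum_{j=1}^d\big\{\eta\log(2\cosh(t_j/2))-u_jt_j+\E_\pm\ell(\Lambda s\mp t_j)\big\},
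\]
where $\E_\pm$ averages over the sign in (a), and $f(s)=p_+\ell(s)+p_-\ell(-s)+\gamma\Lambda s+p_0\log2$. Since $f'(s)=(\sigma(s)-\sigma(s_0))/2$, the minimum of $f$ is $f(s_0)$.

If all $u_j\le\eta/2$, then every summand is nonnegative, so $V(R)\ge f(s_0)$. Suppose instead that at least $d/4$ of the $u_j$ equal $\eta(1+k^{-2})/2$. Take $s=s_0$, $t_j=T$ at those indices, and $t_j=0$ elsewhere. This vector has squared norm at most $2s_0^2\le R^2$. Hence
\[
V(R)\le f(s_0)+\gamma\Big\{\eta\log2-\frac{\eta T}{8k^2}+e^{T-\Lambda s_0}\Big\}\le f(s_0)-\gamma\eta.
\]

(Step 3) By Lemma \ref{l:cheb}(ii), the signed measure $\sum_j\alpha_j\delta_{x_j}-\delta_0$ annihilates polynomials of degree at most $k$. Its positive and negative parts have the same mass, at most $3$. Normalize them to probability measures $\pi_0$ and $\pi_1$. Then $\pi_0$ is supported on $[k^{-2},1]$, and $\pi_1(\{0\})\ge1/3$.

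Under prior $i\in\{0,1\}$, let the $u_j$ be independent copies of $\eta(1+k^{-2}-x)/2$ with $x\sim\pi_i$. The first case of Step 2 always holds under prior $0$. By Chebyshev's inequality, the second holds with probability at least $3/4$ under prior $1$.

(Step 4) Only the signs of type (a) depend on the prior. Condition on everything else, and let $n_j$ be the number of such signs with index $j$. These $d$ groups are independent. The density of group $j$ relative to fair signs is the prior mean of $\prod_i(1+u_j\epsilon_i)$. The $l$-th moments of $u_j$ under the two priors agree for $l\le k$, and differ by at most $\eta^l$ otherwise. By Parseval's identity, the total variation distance for this group is at most $\{\sum_{l>k}\binom{n_j}l\eta^{2l}\}^{1/2}$.

Since $\E\binom{n_j}l\le(n\gamma/d)^l\le(6\eta^2)^{-l}$, this distance has mean at most $2^{-k}$. The mixtures are thus within $d2^{-k}\le1/4$. Now \eqref{eq:lecam} gives the lower bound $\gamma\eta/16\ge c\sqrt{r/n}/\log^4n$.\qed

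\begin{appendices}
\section{On the Chebyshev polynomials}
Let $T_k(\cos\phi)=\cos k\phi$. The following facts are classical.

\begin{lemma}\label{l:cheb}
\begin{enumerate}
\item[(i)] For $k\ge1$, the function
\[
q(x)=(1-x)\Big\{\frac{1-T_k(1-2x)}{2k^2x}\Big\}^2
\]
is a polynomial of degree $2k-1$ with $q(0)=1$. The absolute values of its coefficients sum to at most $C^k$. On $[0,1]$, we have $0\le q(x)\le(1-x)\min\{1,(k^2x)^{-2}\}$.
\item[(ii)] For $k\ge2$, there are distinct $x_0,\ldots,x_k\in[k^{-2},1]$ and nonzero $\alpha_0,\ldots,\alpha_k$ such that $\sum_j|\alpha_j|\le5$ and $\sum_j\alpha_jf(x_j)=f(0)$ for all polynomials $f$ of degree at most $k$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) For $x=\sin^2\phi$, the expression in braces is $\sin^2(k\phi)/(k^2\sin^2\phi)$. The coefficient bound follows from the recurrence $T_{k+1}(x)=2xT_k(x)-T_{k-1}(x)$.

(ii) Take the extremal points of $T_k$, mapped affinely to $[k^{-2},1]$. Let $\alpha_j$ be the values at $0$ of the Lagrange basis polynomials. Their signs alternate, so
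\[
\sum_j|\alpha_j|=T_k\Big(\frac{k^2+1}{k^2-1}\Big)=\cosh\Big(k\log\frac{k+1}{k-1}\Big)\le\cosh(\log9)<5.\qedhere
\]
\end{proof}

\section{Proofs of the technical results}
\subsection{Proof of Proposition \ref{p:path}}
We have $\mu\theta_\mu=-\nabla\Risk(\theta_\mu)$ and $\|\nabla\Risk\|\le1$, so $N(\mu)\le\mu^{-2}$. Differentiation gives $\partial_\mu\theta_\mu=-(\nabla^2\Risk(\theta_\mu)+\mu I)^{-1}\theta_\mu$. Hence $-2N/\mu\le N'\le0$, which proves the other two properties of $N$.

The function $F(\mu)=\Risk(\theta_\mu)+\mu N(\mu)/2$ satisfies $F'=N/2$ and $F(\infty)=\log2$. For $\rho>0$, let $\mu_*=\inf\{\mu;N(\mu)\le\rho^2\}$. If $\mu_*>0$, then $\theta_{\mu_*}$ has norm $\rho$ and minimizes $\Risk$ on $B[\rho]$, so $V(\rho)=F(\mu_*)-\mu_*\rho^2/2$. If $\mu_*=0$, then $V(\rho)\le F(\mu)\le V(\rho)+\mu\rho^2/2$ for all $\mu$, so $V(\rho)=F(0+)$. Both cases give the formula, and $\rho=0$ is immediate.\qed

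\subsection{Proof of Proposition \ref{p:U}}
By multilinearity, $U_P$ commutes with affine changes of variable. We may thus assume that $a=0$ and $\mathbf C=I$, after restricting to the range of $\mathbf C$. Take the $P^{(s)}$ symmetric. Terms with different index sets are orthogonal, so
\[
\Var(U_P)=\sum_{s\ge1}\frac{s!\|P^{(s)}\|_{\mathrm{HS}}^2}{(m)_s}\le\sum_{s\ge1}v_s,\qquad v_s:=\Big(\frac2m\Big)^ss!\|P^{(s)}\|_{\mathrm{HS}}^2.
\]
For a standard complex Gaussian vector $\zeta$, the monomials $\zeta^\alpha$ are orthogonal with $\E|\zeta^\alpha|^2=\alpha!$. Since $z$ has the law of $\sqrt{2/m}\,\zeta$, the second and third expressions in the proposition equal $\sum_{s\ge1}v_s$ and $\sum_{s\ge1}sv_s$.\qed

\subsection{Proof of Proposition \ref{p:local}}
Put $H=a_2$. By \eqref{eq:curv}, the norms $|u|_\mu$ and $\|(H+\mu I)^{1/2}u\|$ are equivalent up to constants, and likewise for $\nu$. Since $\nu\ge n^{-1/2}$, we have $\eta\nu J\ge n^{1/6}/10$. All derivatives of $\ell$ of orders $1$ to $9$ are bounded.

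(Step 1) We bound the error of the linear solver $S_a$. On an eigenspace of $H$ with eigenvalue $\lambda$, the matrix $M_a$ acts as
\[
x=\big[1-\{1-\eta(\lambda+\nu)\}^J\big]\frac{\lambda+\mu}{\lambda+\nu}\in[0,1].
\]
The factor in square brackets is at least $1-n^{-3}$ for $n$ large. We have $S_a(H+\mu I)=I-q(M_a)$, so $0\preceq S_a\preceq(H+\mu I)^{-1}$. Lemma \ref{l:cheb}(i) gives
\[
q(x)\le n^{-3}+\frac{\nu-\mu}{\lambda+\nu}\cdot\frac{4(\lambda+\nu)^2}{k^4(\lambda+\mu)^2}.
\]
The second term vanishes unless $\nu=\nu_0>\mu$. Using $(\lambda+\nu)/(\lambda+\mu)\le\nu/\mu$, we obtain
\begin{equation}\label{eq:omega}
\sqrt{\lambda+\mu}\,q(x)\le\omega:=n^{-2}+4\sqrt\mu\,(\mu_0/\mu)^2\le C.
\end{equation}

(Step 2) We prove (i). Let $h^\circ=\theta_\mu-\tilde\theta$ and $\delta=\|h^\circ\|_\Sigma\le\|h^\circ\|\le4R$. Expanding the equation $\nabla\Risk(\theta_\mu)+\mu\theta_\mu=0$ around $\tilde\theta$ gives
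\[
a_1+\mu\tilde\theta+(H+\mu I)h^\circ+Q_a(h^\circ)+e=0,\qquad|e|_{\mu,*}\le C\delta^8,
\]
by H\"older's inequality and Assumption \ref{a:mom}. At $y=a$ we therefore have
\[
h_{i+1}-h^\circ=-q(M_a)h^\circ+S_a\{Q_a(h^\circ)-Q_a(h_i)+e\}.
\]
Again by H\"older's inequality, $|Q_a(h)-Q_a(h')|_{\mu,*}\le C(\chi+\chi^6)\|h-h'\|_\Sigma$, where $\chi=\|h\|_\Sigma+\|h'\|_\Sigma$.

Put $d_i=|h_i-h^\circ|_\mu$. By Step 1, $d_1\le C(\omega+\delta^2)$. Moreover, whenever $d_i\le C$,
\[
d_{i+1}\le C\{\omega+(\delta+d_i)d_i+\delta^8\}.
\]
Induction gives $d_i\le C(\omega+\delta^{i+1})$ for $1\le i\le7$. Since $\|\Phi(a)-\theta_\mu\|\le d_7/\sqrt\mu$, part (i) follows from \eqref{eq:omega}.

(Step 3) We bound $h_7$ on a complex neighbourhood of $a$. Define
\[
\tn y=\max_{j\le8}\sup\big\{|y_j[u_1,\ldots,u_j]|;\ u_i\in\mathbb C^p,\ |u_i|_\nu\le1\big\}.
\]
Assumption \ref{a:mom} gives $\tn a\le C$. Let $A=H+\nu I$. There is $c_1\in(0,1]$, independent of $C_0$, such that $\tn z\le c_1$ implies $\|A^{-1/2}z_2A^{-1/2}\|\le1/2$. For such $z$, put $y=a+z$ and $\tilde A=A+z_2$. Since $\eta\|A\|\le1/5$,
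\[
\|(I-\eta\tilde A)u\|^2\le\|u\|^2-\eta u^*Au+\tfrac94\eta^2\|A\|u^*Au\le(1-\eta\nu/2)\|u\|^2.
\]
The operator norm of $(I-\eta\tilde A)^J$ with respect to $|\cdot|_\nu$ is thus at most $(1+1/\nu)^{1/2}e^{-n^{1/6}/40}$, which is at most $1$ for $n$ large. Since $G_y=\{I-(I-\eta\tilde A)^J\}\tilde A^{-1}$, we obtain in turn
\[
|G_yu|_\nu\le C|u|_{\nu,*},\qquad|M_yu|_\nu\le C|u|_\nu,\qquad|S_yu|_\nu\le C^k|u|_{\nu,*}.
\]
Also $|\mu\tilde\theta|_{\nu,*}\le\sqrt\mu\,b_\mu\le C$. Hence $|h_{i+1}|_\nu\le C^k(1+|h_i|_\nu)^7$. After enlarging $C$,
\[
\|h_7(a+z)\|\le B:=C^k/\sqrt\nu\qquad(\tn z\le c_1).
\]

Now let $z$ be arbitrary. Put $t=\tn z/c_1$, $D=n^{3/4}$ and $\Theta=\max\{1,t+1/2\}^D$. A polynomial of degree at most $D$ that is bounded by $B$ on the unit disc is bounded by $B|\zeta|^D$ outside it. Restricting to complex lines gives $\|h_7(a+z)\|\le B\max\{1,t\}^D$. Cauchy's estimate then gives $\|D\Phi(a+z)[v]\|\le2B\Theta\tn v/c_1$, and so $\|\Phi(a+z)-\Phi(a)\|\le2tB\Theta$. Consequently,
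\begin{equation}\label{eq:DP}
|DP(a+z)[v]|\le C\tn v\,B\,(\|\Phi(a)\|+tB)\,\Theta^2.
\end{equation}

(Step 4) We prove (ii). Let $\mathbf C$ be the covariance of $\xi$, and take $z$ as in Proposition \ref{p:U}. Splitting into real and imaginary parts changes $\tn\cdot$ by at most an absolute factor, so it suffices to consider real vectors. For $|u_i|_\nu\le1$ and $|u_i'|_\nu\le1$, Assumption \ref{a:mom} gives
\[
\E\,\xi_j[u_1,\ldots,u_j]^2\le C,\qquad\E\big(\xi_j[u_1,\ldots,u_j]-\xi_j[u'_1,\ldots,u'_j]\big)^2\le C\sum_i\|u_i-u_i'\|_\Sigma^2,
\]
where $\xi_j$ now denotes the $j$-th component of $\xi$. The first bound shows that $\tn{\mathbf C^{1/2}w}\le C\|w\|$. The second allows a Sudakov--Fernique comparison \citep[Theorem 7.2.11]{V18} with the process $C\sum_i\ip{\Sigma^{1/2}g_i}{u_i}$, where the $g_i$ are independent standard Gaussian vectors. It yields $\E\tn\Gamma\le C\sqrt{r/\nu}$.

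Moments of a norm of a Gaussian vector are equivalent \citep[Corollary 3.2]{LT}. Hence $(\E t^4)^{1/4}\le C\sqrt{r/(n\nu)}$, with $C$ independent of $C_0$. Choose $C_0$ so that this is at most $1/4$. Gaussian concentration gives $\Pr(t>1/4+s)\le e^{-cns^2}$. Thus, for $n$ large,
\[
\E\Theta^8\le1+\int_0^\infty8D\,e^{8Ds-cn(1/4+s)^2}\diff s\le2.
\]
Proposition \ref{p:U}, \eqref{eq:DP} and the Cauchy--Schwarz inequality now give
\[
\Var(U_P)^{1/2}\le Cn^{-1/2}B\big\{\|\Phi(a)\|+B\sqrt{r/(n\nu)}\big\},
\]
which is (ii).\qed

\subsection{Proof of Proposition \ref{p:gram}}
(Step 1) For a real symmetric matrix $T$ and $s\in\R^n$, put $\Xi=\exp\{\ii\,\tr(TA)+\ii s^\top u\}$ and $R_x=(I-2\ii xT)^{-1}$. Gaussian integration gives
\[
\varphi_t:=\E\Xi=c(T)\exp\Big\{-\frac12s^\top\Big(\kappa^2I+\sum_jw_jR_{x_j}\Big)s\Big\},
\]
where $c(T)$ does not depend on $t$. Since $R_0=I$,
\[
\partial_t\varphi_t=-\frac\tau2\,s^\top\Big(\sum_j\alpha_jR_{x_j}-R_0\Big)s\,\varphi_t.
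\]
Let $S=R_1-I$. Then $R_x=I+S+(x-1)SR_x$, and iteration gives
\[
R_x=\sum_{l<n}(x-1)^l(S^l+S^{l+1})+(x-1)^nS^nR_x.
\]
By Lemma \ref{l:cheb}(ii), the terms with $l\le k$ cancel. So there are real numbers $|c_l|\le12$ such that
\begin{equation}\label{eq:res}
\sum_j\alpha_jR_{x_j}-R_0=\sum_{l=k+1}^nc_lS^l+\sum_j\alpha_j(x_j-1)^nS^nR_{x_j}.
\end{equation}

(Step 2) Let $M_l$ be the average of $(y_{i_1}y_{i_1}^\top-I)\cdots(y_{i_l}y_{i_l}^\top-I)$ over all tuples of distinct indices. It is a symmetric matrix. Weighting by $\Xi/\varphi_t$ preserves the product structure of the Gaussian vectors. Under this weight, $y_iy_i^\top-I$ has mean $S$, $z_j$ has mean $\ii\sqrt{w_j}R_{x_j}s$, $z_*$ has mean $\ii\kappa s$, and $z_*z_*^\top-I$ has mean $-\kappa^2ss^\top$. Therefore
\[
\E[(z_*^\top M_lz_*-\tr M_l)\Xi]=-\kappa^2s^\top S^ls\,\varphi_t,\qquad
\E[z_*^\top M_nz_j\,\Xi]=-\kappa\sqrt{w_j}\,s^\top S^nR_{x_j}s\,\varphi_t.
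\]
By \eqref{eq:res}, $\partial_t\varphi_t=\E[\Psi_t\Xi]$, where
\[
\Psi_t=\frac\tau{2\kappa^2}\sum_{l=k+1}^nc_l(z_*^\top M_lz_*-\tr M_l)+\frac\tau{2\kappa}\sum_j\frac{\alpha_j(x_j-1)^n}{\sqrt{w_j}}z_*^\top M_nz_j
\]
does not depend on $(T,s)$. By uniqueness of Fourier transforms, $\mathbb Q_1-\mathbb Q_0$ is the signed measure $E\mapsto\int_0^1\E[\Psi_t\mathbf 1\{(A,u)\in E\}]\diff t$. The total variation distance is thus at most $\sup_t\E|\Psi_t|$.

(Step 3) The matrix $y_iy_i^\top-I$ has the same covariance as $(G+G^\top)/\sqrt2$, where $G$ is an $n\times n$ matrix of independent standard normal entries. The bound $\E\|G\|\le2\sqrt n$ and Gaussian concentration give $\E\|G\|^{2l}\le(Cn)^l$ for $l\le n$. Apply Proposition \ref{p:U} to each entry of the polynomial $x\mapsto x^l$. For $C_2$ large, we obtain
\[
\E\|M_l\|_{\mathrm{HS}}^2\le n\,\E\|z\|^{2l}\le n(Cn/m)^l\le n4^{-l}\qquad(1\le l\le n).
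\]
Finally, $\kappa^2\ge4/5$ and $\sum_j\alpha_j^2/w_j\le5/\tau$. Taking second moments conditionally on the $y_i$ gives
\[
\E|\Psi_t|\le C\sqrt n\Big(\tau\sum_{l>k}2^{-l}+\sqrt\tau\,2^{-n}\Big),
\]
which proves the proposition.\qed
\end{appendices}

\end{document}
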